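\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}

\title{Efficiency-Risk Tradeoffs from a Conservation Law\\
\large -- with a short proof of the three-way Pareto front}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Huang's linear time-invariant model of load scheduling, we give an elementary proof of
the fundamental tradeoff among aggregate demand, aggregate backlog and load mismatch at
deadlines. Conservation of load and one triangle inequality determine the Pareto front in
closed form, over all causal schedules with bounded second moments. The optimality of a
static linear rule and Huang's convex characterization follow. The printed statement
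needs several corrections, including the removal of a uniqueness claim, and we justify
each of them.

We also treat the market with two types of agents. Suppose that loads are normal, both
types arrive with positive probability, and flexible agents are sometimes absent. If the
variance of a flexible load is at most $11$ times that of an inflexible load, we prove
that cooperation raises both efficiency and the probability of very large demand spikes.
The constant $11$ is the best one valid for all such arrival rates.
\end{abstract}

\section{Introduction}

Consumers who can shift their loads in time can smooth the demand for a resource such as
electricity. The load they postpone remains in the system as backlog, and it must later be
served or abandoned. Smooth demand, a steady backlog and respect for deadlines are
therefore competing goals.

Huang \cite{H} studied this conflict in a dynamic oligopoly with $L$ types of agents; see
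also the related article with Roozbehani and Dahleh \cite{HRD}. The principal general
result, \cite[Proposition~5]{H}, describes the limit that no market architecture can
cross in the linear time-invariant version of the model. It says that a weighted sum of
the three volatilities is minimized by a static linear rule, obtained from a semidefinite
program in matrices of order $L(L+1)/2$. We take this as the main theorem. Its proof in
\cite{H}, the only one we know, follows the linear matrix inequality approach to
$\mathcal H_2$ synthesis (see \cite{BEFB}). It invokes the Lyapunov characterization of
the $\mathcal H_2$ norm and takes for granted that static feedback suffices.

Scalar tradeoffs of this kind are well known in production planning. Graves \cite{G}
analyzed the rule that serves a fixed fraction of a queue. Balakrishnan, Geunes and
Pangburn \cite{BGP} optimized order smoothing rules, and Caldentey, Giloni and Hurvich
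\cite{CGH} studied a frontier between inventory and order variability. Closest to our
lower bound, Nakahira, Ferragut and Wierman \cite{NFW} used optimal control to bound the
tradeoff between service variance and the variance of total remaining demand, in a
continuous-time deadline model. Thus neither the proportional rule nor the use of total
backlog is new.

Our observation is that Huang's matrix problem is exactly scalar, and that the scalar
problem needs no control theory. In each period the backlog $z_2$ is divided into a served
part $z_1$, an abandoned part $z_3$ and a postponed part $y$. The next backlog is $y$ plus
independent noise of variance $L$. In the root mean square norm,
\[
 \|z_2\|^2=\|y\|^2+L,\qquad \|z_2\|\le\|z_1\|+\|z_3\|+\|y\|.
\]
The inequality is tight when the three parts are fixed nonnegative fractions of the
backlog, and an explicit rule arranges this. These facts give the whole front. The
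weighted optimum then comes from completing squares in real variables, and a solution of
the semidefinite program can be written down.

The other theme of \cite{H} is that, for $L=2$, cooperation improves efficiency but
thickens the tail of demand. The evidence there for the comparison of tails consists of
upper bounds and simulations. We include a short proof for normal loads, under the
conditions stated in the abstract, and show that the comparison can reverse without the
variance condition. The two strategies being compared are Huang's. Related two-period
models were solved by Burra, Singh and Kuri \cite{BSK}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:two} treats $L=2$.
Section~\ref{sec:general} states the main theorem and the corrections it needs, and
Section~\ref{sec:conclusion} concludes. The proof of the main theorem is in
Appendices~\ref{prf:front} and~\ref{prf:main}, and is independent of the $L=2$ analysis.

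\section{System Model}\label{sec:model}

\subsection{Agent Arrival Process}

An agent of type $l\in\{1,\dots,L\}$ stays for $l$ periods. The indicator $h_l(t)$ that
one arrives in period $t$ is Bernoulli with rate $q_l$. The agent's load $d_l(t)$ has mean
$\mu_l$ and variance $\sigma_l^2$. These variables are mutually independent, with laws
that do not depend on $t$. Write $\mb w(t)=(h_l(t)d_l(t))_{l\le L}$. As in \cite{H}, loads
and demands may have either sign.

\subsection{System State Evolution}

The backlog vector $\mb x(t)$ and demand vector $\mb u(t)$ have a coordinate $(l,\tau)$
for each $1\le\tau\le l\le L$. It belongs to the type $l$ agent with $\tau$ periods left,
and it is zero if that agent is absent. Let $\mb e_{(l,\tau)}$ be the coordinate vectors,
$\mb e$ their sum, and $\mb e_L=\sum_l\mb e_{(l,1)}$. A prime denotes transposition.
Indexing loads by their period of arrival, the dynamics are
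\begin{equation}\label{eq:dyn}
 \mb x(t+1)=\mb R_1(\mb x(t)-\mb u(t))+\mb R_2\mb w(t+1).
\end{equation}
Here $\mb R_1\mb e_{(l,\tau)}=\mb e_{(l,\tau-1)}$ for $\tau>1$,
$\mb R_1\mb e_{(l,1)}=0$, and the $l$th column of $\mb R_2$ is $\mb e_{(l,l)}$.

\begin{Def}[Admissible schedule]
A solution $(\mb x(t),\mb u(t))_{t\ge0}$ of \eqref{eq:dyn} is \emph{admissible} if its
second moments are bounded in $t$, and the arrivals and loads of period $t+1$ are
independent of the entire history through period $t$.
\end{Def}

Admissible schedules may be nonlinear, time-varying, history-dependent or randomized.

\subsection{Welfare Metrics}

Aggregate demand, aggregate backlog, deadline mismatch and postponed load are
\[
 U=z_1=\mb e'\mb u,\qquad z_2=\mb e'\mb x,\qquad z_3=\mb e_L'(\mb x-\mb u),\qquad
 y=z_2-z_1-z_3 .
\]
Let $\mb 1\in\mathbb R^L$ be the all-ones vector. Since $\mb e'\mb R_1=\mb e'-\mb e_L'$
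and $\mb e'\mb R_2=\mb 1'$, summing the coordinates of \eqref{eq:dyn} gives the
\emph{conservation law}
\begin{equation}\label{eq:cons}
 z_2(t+1)=y(t)+\mb 1'\mb w(t+1).
\end{equation}
We measure volatility by
\[
 \|z\|^2=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[z(t)^2],
\]
which is $\E[z(t)^2]$ for a stationary process. As an upper limit of $L^2$ norms,
$\|\cdot\|$ obeys the triangle inequality. It is unchanged by a time shift when second
moments are bounded. \emph{Efficiency} is $W=-\|U\|^2/2$, and \emph{risk} is the
stationary probability $R(M)=\Pr(U(t)>M)$.

\section{Tradeoff Analysis for $L=2$}\label{sec:two}

In this section every deadline is enforced, the unit price is $U(t)$, and $q=q_2$. The
load due in period $t$ is $x(t)=h_1(t)d_1(t)+y(t-1)$. The only decision is the demand $u$
of a newly arrived type 2 agent, so that $U=x+h_2u$ and $y=h_2(d_2-u)$. A rule $u(x,d_2)$
is a \emph{symmetric Markov perfect equilibrium} if, in every state, it minimizes this
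agent's expected total payment when the other agents follow it.

\subsection{Equilibrium and Cooperative Strategies}

Propositions 1 and 2 of \cite{H} can be stated and verified together.

\begin{Prop}[The two linear strategies]\label{prop:rules}
For $\theta\in\{\frac12,1\}$, consider the rule $u=-ax+bd_2+g$, where
\[
 s=\sqrt{1-\theta q},\quad n=q_1\mu_1+\frac{q\mu_2}{1+s},\quad
 a=\frac{\theta}{1+s},\quad b=\frac{s}{1+s},\quad g=an .
\]
For $\theta=\frac12$ it is a symmetric Markov perfect equilibrium, denoted $u^{nc}$. For
$\theta=1$ it is a rule $u^c$ at least as efficient as every admissible schedule that
meets all deadlines. Moreover,
\[
 W^c-W^{nc}\ge\tfrac12\,q\,(b^{nc}-b^c)^2\sigma_2^2,
\]
which is positive when $q>0$ and $\sigma_2>0$.
\end{Prop}
\noindent\emph{Proof.} See Appendix~\ref{prf:rules}.

\subsection{Welfare Impacts}

\begin{Prop}[Risk of demand spikes]\label{prop:risk}
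Let the loads be normal with $\sigma_1,\sigma_2>0$. For a rule $u=-ax+bd_2+g$ with
$0<a<1$, in its stationary regime, put
\[
 \bar m=\frac{\mu_1+(1-b)\mu_2-g}{1-a},\quad
 \bar v=\frac{\sigma_1^2+(1-b)^2\sigma_2^2}{1-a^2},\quad
 V=\max\{\bar v,\ (1-a)^2\bar v+b^2\sigma_2^2\}.
\]
\begin{enumerate}
\item Suppose that $\mu_1\le\bar m$, and that $q_1=1$ or $\mu_1\ge0$. If
$\zeta=(M-\bar m)/\sqrt{\bar v}>0$, then
$\Pr(x(t)>M)\le e^{-\zeta^2/2}/(\sqrt{2\pi}\,\zeta)$.
\item As $M\to\infty$, $R(M)\le\exp\big(-(1+o(1))M^2/(2V)\big)$, with equality if $q_1>0$
and $0<q<1$.
\item Let $q_1>0$ and $0<q<1$. If $\sigma_2^2\le11\sigma_1^2$, then
$R^{nc}(M)/R^c(M)\to0$ as $M\to\infty$. If $\sigma_2^2>11\sigma_1^2$, the ratio tends to
infinity for all sufficiently small $q$.
\end{enumerate}
\end{Prop}
\noindent\emph{Proof.} See Appendix~\ref{prf:risk}.

\begin{Rem}[Relation to the original bounds]
Part 1 is the first bound of \cite[Proposition~3]{H}. Its hypotheses are implicit in the
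proof given there, which takes $q_1=1$ and uses a monotonicity equivalent to
$\mu_1\le\bar m$. Some such hypothesis is necessary: at $M=\mu_1$ the probability is at
least $q_1(1-q)/2$, while the bound tends to zero as $g\to\infty$. The second bound of
that proposition is $R(M)\le q\Pr(x(t)\ge M)+o(e^{-M})$. It follows from part 2, without
the side condition imposed in \cite{H}.
\end{Rem}

\section{General $L$ Analysis: The Pareto Front}\label{sec:general}

We now adopt the linear time-invariant model of \cite[Chapter~5]{H}. Every type arrives in
every period, $\mb w(t)$ has mean zero and identity covariance, and $\mb u(t)$ is
unconstrained. Deadlines enter only through $z_3$. Independence between the coordinates of
$\mb w(t)$ will not be used.

The \emph{Pareto front} is the set of coordinatewise minimal triples
$(\|z_1\|,\|z_2\|,\|z_3\|)$ of admissible schedules. A \emph{gain} $\mb F$ means the
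schedule $\mb u(t)=\mb F\mb x(t)$ started from $\mb x(0)=0$. It is \emph{stabilizing} if
$\mb R_1(\mb I-\mb F)$ has spectral radius less than one, in which case it is admissible.

Let $\mathcal K$ be the set of pairs $k_1,k_3\ge0$ whose sum $k=k_1+k_3$ lies in $(0,1]$.
For $L=1$ nothing can be postponed, and we require $k=1$. Define
\begin{equation}\label{eq:rule}
 \nu(k)=\sqrt{\frac{L}{k(2-k)}},\qquad
 \mb c=k_3\,\mb e_{(1,1)}+(1-k)\,\mb e_{(L,L)},\qquad
 \mb F(k_1,k_3)=\mb I-\mb c\mb e' .
\end{equation}

\begin{Prop}[The front in closed form]\label{prop:front}
For each pair in $\mathcal K$, the gain $\mb F(k_1,k_3)$ is stabilizing and has the triple
$\nu(k)\,(k_1,1,k_3)$. These triples form the Pareto front, and the triple of every
admissible schedule is coordinatewise at least one of them. For $L\ge2$, the front is thus
the surface
\[
 \|z_2\|=\frac12\Big(S+\frac LS\Big),\qquad S=\|z_1\|+\|z_3\|\in(0,\sqrt L\,].
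\]
\end{Prop}
\noindent\emph{Proof.} See Appendix~\ref{prf:front}.

\medskip
For weights $\alpha_1,\alpha_2,\alpha_3\ge0$, let $J=\sum_i\alpha_i^2\|z_i\|^2$, and let
$J^*$ be its infimum over admissible schedules. Put
\[
 \lambda=\frac{\alpha_3^2}{\alpha_1^2+\alpha_3^2},\qquad r=\lambda\alpha_1^2,\qquad
 \kappa=\begin{cases}
 \dfrac{2\alpha_2}{\alpha_2+\sqrt{\alpha_2^2+4r}}&\text{if $L\ge2$ and $r>0$},\\[2ex]
 1&\text{otherwise},\end{cases}
\]
with $\lambda=1$ if $\alpha_1=\alpha_3=0$. The optimization problem of \cite{H} has
positive weights, and for these $\kappa>0$. Finally, let
\[
 \mb C_1=[\,\mb 0\ \ \alpha_2\mb e\ \ \alpha_3\mb e_L\,]',\qquad
 \mb D_{12}=[\,\alpha_1\mb e\ \ \mb 0\ \ {-\alpha_3}\mb e_L\,]'.
\]
The following is the main theorem, with its solution made explicit.

\begin{Prop}[Three-way Pareto front]\label{prop:main}\leavevmode
\begin{enumerate}
\item If $\kappa>0$, the static, stabilizing, Pareto optimal gain
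$\mb F^*=\mb F(\lambda\kappa,(1-\lambda)\kappa)$ attains
$J^*=\nu(\kappa)^2(\alpha_2^2+r\kappa^2)$. For positive weights, all optimal schedules
have the same triple. If $\kappa=0$, then $J^*=0$ is not attained.
\item If $\kappa>0$, then $J^*$ is the minimum of $\rho$ over symmetric $\mb Q,\mb M$ and
square $\mb P$ subject to $\mb Q\succ0$, $\tr\mb M\le\rho$ and
\begin{equation}\label{eq:lmi}
\begin{gathered}
 \begin{bmatrix}\mb Q&(\mb R_1\mb Q-\mb R_1\mb P)'\\
 \mb R_1\mb Q-\mb R_1\mb P&\mb Q-\mb R_2\mb R_2'\end{bmatrix}\succeq0,\\
 \begin{bmatrix}\mb Q&(\mb C_1\mb Q+\mb D_{12}\mb P)'\\
 \mb C_1\mb Q+\mb D_{12}\mb P&\mb M\end{bmatrix}\succeq0.
\end{gathered}
\end{equation}
Every minimizer gives an optimal gain $\mb P\mb Q^{-1}$, and some minimizer gives
$\mb F^*$. With strict inequalities in \eqref{eq:lmi} the infimum is still $J^*$, and it
is approached by feasible points with $\mb P\mb Q^{-1}=\mb F^*$.
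\item For a stabilizing gain $\mb F$, put $\mb A=\mb R_1(\mb I-\mb F)$. The equation
$\mb Q_F=\mb A\mb Q_F\mb A'+\mb R_2\mb R_2'$ has a unique solution, and
\[
 \|z_1\|^2=\mb e'\mb F\mb Q_F\mb F'\mb e,\quad
 \|z_2\|^2=\mb e'\mb Q_F\mb e,\quad
 \|z_3\|^2=\mb e_L'(\mb I-\mb F)\mb Q_F(\mb I-\mb F)'\mb e_L .
\]
\end{enumerate}
\end{Prop}
\noindent\emph{Proof.} See Appendix~\ref{prf:main}.

\begin{Rem}[Corrections to the printed statement]
We depart from \cite[Proposition~5]{H} only where it cannot hold as printed.
\begin{itemize}
\item The gain is printed as $\mb Q\mb P^{-1}$, although the proof there sets
$\mb P=\mb F\mb Q$.
\item The printed inequalities are strict. There is then no minimizer, because $\mb M$ and
$\rho$ can always be decreased. Part 2 covers both readings.
\item The solution is said to be unique. For $L\ge2$ and positive weights, replacing
$\mb e_{(1,1)}$ by $\mb e_{(2,1)}$ in \eqref{eq:rule} changes the gain and leaves our
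proofs intact. It is the optimal triple that is unique.
\item The printed formula for $\|z_3\|^2$ has $\mb e'-\mb e_L'\mb F$ in place of
$\mb e_L'(\mb I-\mb F)$. At $\mb F=\mb I$ it gives $L-1$, although $z_3=0$.
\item The printed proposition allows zero weights. If $L\ge2$ and
$\alpha_2=0<\alpha_1\alpha_3$, then $\kappa=0$ and no optimal schedule exists.
\end{itemize}
\end{Rem}

\begin{Rem}[Interpretation of the optimal rule]
Under \eqref{eq:rule}, the new type 1 agent bears all the mismatch, the new type $L$ agent
carries all the postponed load, and everyone else clears their backlog. This uses the
model's freedom to demand any real amount. When $k_3=0$ every individual deadline is met.
So for $L\ge2$ the front with enforced deadlines is
$\|z_2\|=\frac12(\|z_1\|+L/\|z_1\|)$, for $0<\|z_1\|\le\sqrt L$.
\end{Rem}

\section{Conclusion}\label{sec:conclusion}

The three-way tradeoff of the linear model comes from conservation of load and the
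triangle inequality. Once $L\ge2$, the number of types affects the front only through the
variance of the total arriving load. The lower bound remains valid if individual demands
are constrained, but our rule may then be infeasible. We have not determined the front in
that setting.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:rules}}\label{prf:rules}

Note that $qa=(1-s^2)/(1+s)=1-s$. If an amount $y$ is postponed and the next agent follows
the rule, the expected next price is
\[
 (1-qa)(y+q_1\mu_1)+qb\mu_2+qan=sy+n .
\]
With $y=d_2-u$, the rule itself is equivalent to
\begin{equation}\label{eq:euler}
 u+\theta x=sy+\theta n .
\end{equation}
For $\theta=\frac12$, this is the first order condition for the agent's expected payment
$u(x+u)+y(sy+n)$, which is strictly convex in $u$. So the rule is an equilibrium.

For $\theta=1$, \eqref{eq:euler} says that $U^c(t)$ is the conditional expectation of
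$U^c(t+1)$ whenever $h_2(t)=1$. (This is the martingale condition familiar from
consumption smoothing \cite{Hall}.) Run $u^c$ from an empty market alongside any
admissible schedule that meets all deadlines, and put $\delta=y-y^c$. Then $\delta(t)$ is
known in period $t$ and vanishes if $h_2(t)=0$, so
$\E[\delta(t)(U^c(t+1)-U^c(t))]=0$. By \eqref{eq:cons},
$U(t)-U^c(t)=\delta(t-1)-\delta(t)$. Summation by parts gives
\[
 \sum_{t=1}^T\E\big[U^c(t)(U(t)-U^c(t))\big]=\E[\delta(0)U^c(1)]-\E[\delta(T)U^c(T)] .
\]
The right side is bounded in $T$. Indeed, if $q<1$, then $a^c<1$ and all second moments
are bounded. If $q=1$, then $U^c$ is the constant $n$ and $y^c$ has constant mean. Hence
\[
 \sum_{t=1}^T\E[U(t)^2]=\sum_{t=1}^T\E[U^c(t)^2]+\sum_{t=1}^T\E[(U(t)-U^c(t))^2]+O(1),
\]
which proves optimality. Finally, $u^{nc}$ is admissible because $a^{nc}<1$. The
difference $U^{nc}(t)-U^c(t)$ depends on $d_2(t)$ only through the term
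$h_2(t)(b^{nc}-b^c)d_2(t)$, so its second moment is at least
$q(b^{nc}-b^c)^2\sigma_2^2$. \qed

\subsection{Proof of Proposition~\ref{prop:risk}}\label{prf:risk}

Put $\gamma=(1-b)\mu_2-g$. Condition on all arrival indicators, and start at a time $t_0$
with no postponed load. Then $x(t)$ is normal, possibly degenerate, and its mean and
variance obey
\begin{align*}
 m_{t+1}&=h_1(t+1)\mu_1+h_2(t)(am_t+\gamma),\\
 v_{t+1}&=h_1(t+1)\sigma_1^2+h_2(t)\big(a^2v_t+(1-b)^2\sigma_2^2\big).
\end{align*}
By induction, $v_t\le\bar v$ and $|m_t|\le(|\mu_1|+|\gamma|)/(1-a)$. Under the hypotheses
of part 1 we have $h_1\mu_1\le\mu_1$ and $a\bar m+\gamma=\bar m-\mu_1\ge0$, so induction
also gives $m_t\le\bar m$. Since $a<1$, letting $t_0\to-\infty$ gives the stationary
process as a mean square limit, which retains these properties.

\emph{Part 1} now follows from the bound $e^{-\zeta^2/2}/(\sqrt{2\pi}\,\zeta)$ on the
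standard normal tail.

\emph{Part 2.} Conditionally, $U(t)$ is normal with uniformly bounded mean. Its variance
is $v_t$ if $h_2(t)=0$ and $(1-a)^2v_t+b^2\sigma_2^2$ if $h_2(t)=1$. Both are at most
$V$, which gives the upper bound. Now let $q_1>0$ and $0<q<1$. With positive probability,
all indicators in the last $j$ steps of the recursion for $v_t$ equal one, and then
$v_t\ge(1-a^{2j})\bar v$. Independently of this event, $h_2(t)$ takes each value with
positive probability. So for each $\varepsilon>0$, the conditional variance exceeds
$V-\varepsilon$ with a positive probability that does not depend on $M$. This gives the
matching lower bound.

\emph{Part 3.} By part 2, it suffices to compare $V^c$ and $V^{nc}$. We have $1-b^c=a^c$,
and $\beta=1-b^{nc}=2a^{nc}$ satisfies $\frac12<\beta<\min\{a^c,\frac34\}$. Therefore
\[
 \bar v^c>\bar v^{nc},\qquad \bar v^c>\frac{4\sigma_1^2+\sigma_2^2}{3}.
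\]
The second entry of the maximum defining $V^{nc}$ is
\[
 \frac{1-a^{nc}}{1+a^{nc}}\,(\sigma_1^2+\beta^2\sigma_2^2)+(1-\beta)^2\sigma_2^2
 \le\frac{3\sigma_1^2+2\sigma_2^2}{5},
\]
because $a^{nc}>\frac14$ and
$\frac35\beta^2+(1-\beta)^2=\frac25+\frac85(\beta-\frac12)(\beta-\frac34)\le\frac25$.
Also,
\[
 \frac{4\sigma_1^2+\sigma_2^2}{3}-\frac{3\sigma_1^2+2\sigma_2^2}{5}
 =\frac{11\sigma_1^2-\sigma_2^2}{15}.
\]
So $V^c>V^{nc}$ if $\sigma_2^2\le11\sigma_1^2$. As $q\to0$, $V^c$ tends to
$(4\sigma_1^2+\sigma_2^2)/3$ and the second entry of $V^{nc}$ tends to
$(3\sigma_1^2+2\sigma_2^2)/5$. Hence $V^{nc}>V^c$ for small $q$ if
$\sigma_2^2>11\sigma_1^2$. \qed

\subsection{Proof of Proposition~\ref{prop:front}}\label{prf:front}

\emph{Lower bound.} For an admissible schedule, the last term of \eqref{eq:cons} has mean
zero and variance $L$, and is independent of $y(t)$. Hence
\begin{equation}\label{eq:pyth}
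 \|z_2\|^2=\|y\|^2+L .
\end{equation}
Define $k\in(0,1]$ by $\|y\|=(1-k)\|z_2\|$; if $L=1$, then $y=0$ and $k=1$. Now
\eqref{eq:pyth} says that $\|z_2\|=\nu(k)$, and the triangle inequality gives
\[
 \|z_1\|+\|z_3\|\ge\|z_2\|-\|y\|=k\,\nu(k).
\]
Split $k=k_1+k_3$ in the ratio $\|z_1\|:\|z_3\|$. The schedule's triple is then at least
$\nu(k)(k_1,1,k_3)$.

\emph{Attainment.} Under $\mb F(k_1,k_3)$ we have $\mb x-\mb u=z_2\mb c$, so
\[
 z_1=k_1z_2,\qquad z_3=k_3z_2,\qquad y=(1-k)z_2 .
\]
Since $\mb e'\mb R_1\mb c=1-k$, the closed loop matrix $\mb A=\mb R_1\mb c\mb e'$
satisfies $\mb A^2=(1-k)\mb A$. So the gain is stabilizing, and by \eqref{eq:pyth} its
triple is $\nu(k)(k_1,1,k_3)$.

\emph{Minimality.} The middle coordinate $\nu(k)$ is strictly decreasing in $k$. The sum
of the other two, $S=k\nu(k)=\sqrt{Lk/(2-k)}$, is strictly increasing. So two comparable
triples of this family have the same $k$, hence the same coordinate sum, and are equal.
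The family is therefore exactly the front. Its equation follows from
$L=k(2-k)\nu^2=2S\nu-S^2$. \qed

\subsection{Proof of Proposition~\ref{prop:main}}\label{prf:main}

\emph{Part 1.} By Proposition~\ref{prop:front}, it suffices to minimize over $\mathcal K$
the function
\[
 \nu(k)^2\big(\alpha_1^2k_1^2+\alpha_2^2+\alpha_3^2k_3^2\big)
 =L\,\frac{\alpha_2^2+rk^2+(\alpha_1^2+\alpha_3^2)(k_1-\lambda k)^2}{k(2-k)} .
\]
So take $k_1=\lambda k$. If $L=1$ or $r=0$, then $k=1$ is optimal. Otherwise, if
$\alpha_2>0$, we have $r\kappa^2=\alpha_2^2(1-\kappa)$, and thus
\[
 \alpha_2^2+rk^2=\frac{\alpha_2^2}{\kappa}\,k(2-k)+\alpha_2^2\Big(1-\frac k\kappa\Big)^2 .
\]
Hence $k=\kappa$ is optimal. For positive weights the minimizing pair is unique and $J$ is
strictly increasing in each coordinate, so the optimal triple is unique. In the remaining
case $\kappa=0$, the cost $Lrk/(2-k)$ is positive and tends to zero with $k$.

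\emph{Part 3.} For any gain $\mb F$, with $\mb A=\mb R_1(\mb I-\mb F)$, the matrices
$\mb X_t=\E[\mb x(t)\mb x(t)']$ satisfy
\begin{equation}\label{eq:cov}
 \mb X_0=0,\qquad \mb X_{t+1}=\mb A\mb X_t\mb A'+\mb R_2\mb R_2' .
\end{equation}
If $\mb F$ is stabilizing, this iteration converges from any initial matrix to
$\sum_{j\ge0}\mb A^j\mb R_2\mb R_2'(\mb A')^j$, which is therefore its only fixed point.
The formulas follow because each $z_i$ is a linear function of $\mb x$.

\emph{Part 2.} Write $\mb F=\mb P\mb Q^{-1}$, $\mb A=\mb R_1(\mb I-\mb F)$ and
$\mb C=\mb C_1+\mb D_{12}\mb F$, so that $\mb C\mb x=(\alpha_iz_i)_{i\le3}$. Each matrix
in \eqref{eq:lmi} has the form
$\left[\begin{smallmatrix}\mb Q&\mb Q\mb G'\\ \mb G\mb Q&\mb H\end{smallmatrix}\right]$,
whose quadratic form at $(\xi,\eta)$ is
$(\xi+\mb G'\eta)'\mb Q(\xi+\mb G'\eta)+\eta'(\mb H-\mb G\mb Q\mb G')\eta$. This is the
Schur complement identity, also used in \cite{H}. It shows that \eqref{eq:lmi} means
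\begin{equation}\label{eq:schur}
 \mb Q-\mb A\mb Q\mb A'-\mb R_2\mb R_2'\succeq0,\qquad \mb M-\mb C\mb Q\mb C'\succeq0,
\end{equation}
and likewise with strict inequalities. At a feasible point, induction in \eqref{eq:cov}
gives $\mb X_t\preceq\mb Q$. So $\mb F$ is admissible, and
\begin{equation}\label{eq:chain}
 J^*\le J(\mb F)\le\tr(\mb C\mb Q\mb C')\le\rho .
\end{equation}

Conversely, take $\mb F=\mb F^*$, with its parameters $k_1,k_3,\mb c$ and
$\nu=\nu(\kappa)$. Then $\mb A=\mb R_1\mb c\mb e'$ and
$\mb C=(\alpha_1k_1,\alpha_2,\alpha_3k_3)'\mb e'$. Let $\Pi$ be the orthogonal projection
onto $\mb e^\perp$, and set
\[
 \mb Q=\mb R_2\mb R_2'+\Pi+\nu^2(\mb R_1\mb c)(\mb R_1\mb c)',\quad
 \mb P=\mb F^*\mb Q,\quad \mb M=\mb C\mb Q\mb C',\quad \rho=\tr\mb M .
\]
Since $\mb R_2'\mb e\ne0$, we have $\mb R_2\mb R_2'+\Pi\succ0$, and so $\mb Q\succ0$. Also
$\mb e'\mb Q\mb e=L+(1-\kappa)^2\nu^2=\nu^2$. It follows that the two matrices in
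\eqref{eq:schur} are $\Pi$ and $0$, and that $\rho=J^*$. Thus the minimum is $J^*$, and by
\eqref{eq:chain} every minimizer gives an optimal gain.

Finally, for $\varepsilon>0$, multiply $\mb Q,\mb P,\mb M$ by $1+\varepsilon$ and then add
$\varepsilon\mb I$ to $\mb M$. The gain is unchanged. The matrices in \eqref{eq:schur}
become $\varepsilon\mb R_2\mb R_2'+(1+\varepsilon)\Pi\succ0$ and
$\varepsilon\mb I\succ0$, while $\tr\mb M\to J^*$ as $\varepsilon\to0$. \qed

\end{document}
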